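# MAX-GAIN FLOWS AND THE LOGARITHMIC COLLAPSE THRESHOLD OF WEIGHT DECAY IN DAG-STRUCTURED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a Karush–Kuhn–Tucker (KKT) point of the hinge loss with weight decay $\lambda$, the squared weight norms of a ReLU network on a directed acyclic graph (DAG) form a flow of value at most $1/\lambda$. We ask how much such a flow can amplify a signal, and how large $\lambda$ must be to shut it off. If the longest path has $T$ edges, we prove that the path norm and the Lipschitz constant at every KKT point are at most $\frac2\lambda(1-e^{-\lambda})^{-T/2}$. The exponential rate is exact: local minimizers attain it up to a polynomial factor in $T$. For inputs in the unit ball, a layered network has no nonzero KKT point once $\lambda>1$. With skip connections, no constant suffices. Over DAGs of depth at most $k$, the threshold is $\ln k+O(\ln\ln k)$, and the same holds over DAGs of in-degree at most $k$ and arbitrary depth. The upper bounds come from Hilbert-type inequalities. The lower bounds come from a network whose two stages hold each other's weights in place.

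## 1 INTRODUCTION

The path norm of a ReLU network bounds its Lipschitz constant and governs generalization bounds for general DAG architectures [2, 3]. In trained networks it can be enormous. A recent paper [1] therefore studies a different quantity. It observes that the squared weight norms at a KKT point of the regularized hinge loss form a flow, and it maximizes the *sum* of the edge flows. This bounds the squared parameter norm by $(T_G+2)/\lambda$, where $T_G$ is the length of the longest path in the graph $G$. The underlying conservation law is the balancedness of homogeneous networks [4], which Nurisso et al. [5] also treat as a network flow.

The function computed by the network depends on *products* of weights, and [1] does not relate its flow to the path norm. For layered graphs the relation is immediate. Each layer carries the whole flow, so each layer amplifies by at most $\lambda^{-1/2}$. With skip connections, the flow can be spread over exponentially many paths whose contributions add up. We ask how much amplification this allows.

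The answer also determines when weight decay causes *collapse*, meaning that zero is the only KKT point for every training set in the unit ball. Ziyin et al. [6] give conditions under which deep linear networks have only the zero solution, and Kamber and Parhi [7] give a threshold for global minimizers of deep matrix factorization. Both treat linear chains. We know of no corresponding result for the KKT points of general ReLU DAGs.

We show that the largest possible amplification per unit of depth is

$$\rho=\rho(\lambda)=(1-e^{-\lambda})^{-1/2}.$$

This exceeds one for every $\lambda$. It is attained by a flow whose edges of length $k$ have weight $\rho^{-k}/(\lambda k)$. Since $\ln\rho\approx e^{-\lambda}/2$ for large $\lambda$, substantial amplification begins at depth about $e^{\lambda}$.

Flow conservation is only a necessary condition for stationarity, so an extremal flow need not come from a KKT point. The main construction of the paper closes this gap. It produces a network and a training set for which the rate $\rho$ is attained at a local minimizer. In particular, nonzero local minimizers survive until $\lambda\approx\ln T_G$, although global minimizers vanish on every DAG once $\lambda\ge2$.

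Table 1 compares these results with what follows from earlier tools.

**Table 1:** Bounds on $\lambda$ times the path norm at KKT points, for depth at most $T$ and in-degree at most $\Delta$. The first three rows combine [1] with standard estimates and are derived in Appendix C.

| Argument | Architecture | Bound | Collapse |
|---|---|---|---|
| Product of layer norms [2] | Layered | $\le\lambda^{-T/2}$ | for $\lambda>1$ |
| Total flow [1], Carleman-type estimate [8] | DAG | $\le e^{T/(2\lambda)}$ | from $\lambda$ of order $T/\ln T$ |
| Cauchy–Schwarz at each level | DAG | $\le(1+\frac1\lambda)^{T/2}$ | from $\lambda$ of order $T/\ln T$ |
| **Theorem 3** | DAG | $\le2(1+\frac1{e^\lambda-1})^{T/2}$ | for $\lambda\ge1+\ln(4\min\{T,\Delta\})$ |
| **Theorem 4** | Some DAG | $\ge T^{-O(1)}(1+\frac1{e^\lambda-1})^{T/2}$ | fails at $\lambda=\ln T-\ln\ln T-O(1)$ |

## 2 PRELIMINARIES

We use the model of [1]. The DAG $G$ has no parallel edges, one source $\mathsf s$ and one sink $\mathsf t\neq\mathsf s$. Its largest in-degree is $\Delta_G$. The *level* $\mathrm{lev}(q)$ is the length of the longest path from $\mathsf s$ to $q$, so $T_G=\mathrm{lev}(\mathsf t)$. The graph is *layered* if every edge joins consecutive levels. The *complete DAG* on $\{1,\dots,m\}$ has all edges $(j,k)$ with $j<k$.

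Each node is a vector of neurons, of arbitrary width. With $\sigma(z)=\max(0,z)$, the network computes

$$h_{\mathsf s}=\sigma(Ux),\qquad h_q=\sigma\Big(\sum_{p\to q}U_{pq}h_p\Big),\qquad f_\theta(x)=\langle v,h_{\mathsf t}\rangle ,$$

where $\theta$ collects all the weights. For inputs $\|x_i\|_2\le1$ and labels $y_i=\pm1$, the objective is

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\max(0,1-y_if_\theta(x_i))+\frac\lambda2\|\theta\|^2 .\tag{1}$$

We call $\theta$ a *KKT point* if

$$\lambda\theta=\sum_i\beta_iy_ig_i.\tag{2}$$

Here $g_i$ is the back-propagated gradient of $f_\theta(x_i)$, with any slope in $[0,1]$ allowed at a zero pre-activation. The multiplier $\beta_i\in[0,1/n]$ equals $1/n$ if $y_if_\theta(x_i)<1$ and equals $0$ if $y_if_\theta(x_i)>1$. Every KKT point in the sense of [1] satisfies equation 2, and the converse holds when no pre-activation vanishes on the data (Appendix B).

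The *path norm* $\Phi(\theta)$ is a sum over all neuron-level paths from a source neuron to the output. Each path contributes the product of its absolute weights times the Euclidean norm of the corresponding row of $U$. The $\ell_1$ path norm of [3] lies between $\Phi$ and $\sqrt d\,\Phi$, where $d$ is the input dimension.

Our main analytic tool is the following inequality.

**Theorem 1.** *Let $c_0<\dots<c_T$ be the midpoints of consecutive adjacent intervals of lengths $\mu_0,\dots,\mu_T>0$. For $0<\gamma<1$,*

$$\sum_{i<j}\gamma^{\,j-i}\frac{\mu_i\mu_j}{c_j-c_i}\ \le\ \ln\frac1{1-\gamma}\,\sum_i\mu_i .$$

(See Appendix A.)

Taking equal lengths and $T\to\infty$ shows that the constant is optimal. The statement resembles the weighted Hilbert inequalities of Montgomery and Vaughan [9]. The proof applies Schur's test under a Laplace transform.

## 3 MAIN RESULTS

Nonnegative edge weights $w$ *carry a flow of value $\varphi$* if the numbers $w_e^2$ are conserved at interior nodes and sum to $\varphi$ over the edges leaving $\mathsf s$. Define the *gain*

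$$\Gamma_{pq}(w)=\sum_{\text{paths }P\text{ from }p\text{ to }q}\ \prod_{e\in P}w_e,\qquad\Gamma(w)=\Gamma_{\mathsf{st}}(w).$$

In the next lemma, the flow property and the bound $\varphi\le1/\lambda$ are from [1]. Sum-over-paths Lipschitz bounds are standard [3, 10].

**Lemma 1.** *Let $\theta$ be a KKT point or a local minimizer of $\mathcal L$. Then $w_{pq}=\|U_{pq}\|_F$ carries a flow of value $\varphi=\|U\|_F^2=\|v\|^2\le1/\lambda$, and*

$$\sup_{\|x\|\le1}|f_\theta(x)|\le\mathrm{Lip}(f_\theta)\le\Phi(\theta)\le\varphi\,\Gamma(w).$$

*If $\theta\ne0$, then $\Gamma(w)\ge\lambda$.*

(See Appendix B.)

This leads to the *Max-Gain-Flow* problem:

$$\text{maximize }\ \Gamma(w)\quad\text{subject to }\ w\text{ carrying a flow of value at most }1/\lambda .$$

The Max-Total-Flow problem of [1] is a linear program, whereas this problem is nonconvex. Its worst-case value over graphs of a given depth can still be found up to a factor independent of the depth.

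**Theorem 2.** *Let $w$ carry a flow of value at most $1/\lambda$ on $G$.*

- ***(a) Depth.*** *If $\mathrm{lev}(p)<\mathrm{lev}(q)$, then $\Gamma_{pq}(w)\le2\rho^{\mathrm{lev}(q)-\mathrm{lev}(p)}$.*
- ***(b) In-degree.*** *If $\lambda\ge1+\ln(4\Delta_G)$, then $\Gamma(w)\le2$.*
- ***(c) Sharpness.*** *Every complete DAG has weights that carry a flow of value $1/\lambda$ and satisfy $\Gamma_{jk}\ge e^{-\lambda}\rho^{k-j}$ for all $j<k$.*

(See Appendix C.)

For translation-invariant weights $w_{jk}=a_{k-j}$, the flow value is $\sum_kka_k^2$. The rate $\rho$ then comes from the classical Dirichlet-space estimate $|\sum_ka_kz^k|^2\le(\sum_kka_k^2)\ln\frac1{1-|z|^2}$. Part (a) shows that no irregular flow has a better rate.

**Theorem 3.** *For all widths and all training sets in the unit ball, every KKT point and every local minimizer satisfies*

$$\mathrm{Lip}(f_\theta)\le\Phi(\theta)\le\frac2\lambda\,(1-e^{-\lambda})^{-T_G/2}.\tag{3}$$

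*If $\lambda\ge1+\ln(4\min\{T_G,\Delta_G\})$, then $\theta=0$.*

*Proof.* Lemma 1 and Theorem 2(a) give equation 3. The condition on $\lambda$ implies $\lambda>2.38$. If $\lambda\ge1+\ln(4\Delta_G)$, then $\Gamma(w)\le2$. If $\lambda\ge1+\ln(4T_G)$, Bernoulli's inequality gives

$$\Gamma(w)\le2(1-T_Ge^{-\lambda})^{-1/2}\le2\big(1-\tfrac1{4e}\big)^{-1/2}<2.2 .$$

In both cases $\Gamma(w)<\lambda$, so $\theta=0$ by Lemma 1. □

### 3.1 LOCAL MINIMIZERS ATTAIN THE RATE

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $T\ge C$ be an integer and let*

$$1/T\le\lambda\le\ln T-\ln\ln T-C .$$

*Then there are a network on a DAG with $T$ nodes, a training set of at most $72T^3$ points in the unit ball, and a nonzero local minimizer $\theta$ of $\mathcal L$ such that*

$$\sup_{\|x\|\le1}f_\theta(x)\ \ge\ T^{-C}(1-e^{-\lambda})^{-T/2}.$$

*Moreover, $\theta$ is a KKT point, and no pre-activation vanishes on the training set.*

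(See Appendices D–F.)

The network has two amplifying stages. Inputs that activate only a few neurons of the first stage test its individual weights, and the second stage magnifies any change in them. The first stage in turn produces very large signals, which test the weights of the second stage. All these tests are so sensitive that a small fraction of the training set can enforce them against weight decay.

Reading weights off activation regions is familiar from work on identifiability [11, 12]. Designing data to make prescribed parameters optimal is the idea of machine teaching [13]. Here the tests must work for nearly extremal weights, with inputs in the unit ball and multipliers of total mass at most one.

Let $\lambda^*(G)$ be the supremum of those $\lambda$ for which some choice of widths and some training set in the unit ball admit a nonzero KKT point.

**Corollary 1.** *For every integer $k\ge C$,*

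$$\ln k-\ln\ln k-C\ \le\ \sup_{G:\,T_G\le k}\lambda^*(G)\ \le\ \ln k+1+\ln4 .$$

*The same bounds hold with $\Delta_G$ in place of $T_G$, and with local minimizers in place of KKT points.*

*Proof.* A DAG with $k$ nodes has depth and in-degree less than $k$. Apply Theorems 3 and 4. □

The growth of the threshold requires both skip connections and non-global minima.

**Lemma 2.** *If $G$ is layered, then $\lambda^*(G)\le1$. On every DAG, zero is the only global minimizer when $\lambda\ge2$.*

(See Appendix C.)

### 3.2 LEAKY RELU AND REGRESSION

Lemma 1 uses only that $\sigma$ is positively homogeneous and $1$-Lipschitz. Theorem 3 therefore holds for Leaky ReLU with negative slope in $[0,1]$.

For the loss $\frac12(y-f)^2$ with $|y|\le B$, stationarity in $v$ gives

$$\lambda\varphi=\frac1n\sum_i\big(y_i-f_\theta(x_i)\big)f_\theta(x_i)\le \frac{B^2}4.$$

Hence equation 3 holds with $4\lambda/B^2$ in place of $\lambda$. We prove the lower bound only for ReLU with the hinge loss.

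## 4 CONCLUDING REMARKS

The flow at a KKT point controls the function that the network computes, with exact worst-case rate $(1-e^{-\lambda})^{-1/2}$ per unit of depth. The weight decay needed for collapse is logarithmic in the smaller of the depth and the in-degree.

The lower bound is a worst-case statement. Its constant is large, and its training set is designed for the network and repeats inputs with both labels. We do not claim that training from a random initialization reaches these minimizers. The second-order term in Corollary 1 remains open.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been checked by a proof assistant.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

Put $a=\ln(1/\gamma)$. Fix $u>0$, and let $l_i=a+u\mu_i$ and $p_i=e^{l_i/2}-e^{-l_i/2}$. For $i<j$ set

$$K_{ij}=K_{ji}=\gamma^{j-i}e^{-u(c_j-c_i)}=\exp\big(-\tfrac12l_i-l_{i+1}-\dots-l_{j-1}-\tfrac12l_j\big).$$

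Then

$$K_{ij}p_j=e^{-l_i/2}\big(e^{-(l_{i+1}+\dots+l_{j-1})}-e^{-(l_{i+1}+\dots+l_j)}\big).$$

The sum over $j>i$ telescopes and is at most $e^{-l_i/2}$. By symmetry, so is the sum over $j<i$. Using $2\mu_i\mu_j\le\mu_i^2p_j/p_i+\mu_j^2p_i/p_j$, we get

$$\sum_{i<j}K_{ij}\mu_i\mu_j\le\sum_i\frac{\mu_i^2}{2p_i}\sum_{j\ne i}K_{ij}p_j\le\sum_i\frac{\mu_i^2}{e^{a+u\mu_i}-1}.$$

Integrate over $u\in(0,\infty)$. The left side becomes the sum in the theorem. The $i$-th term on the right becomes $\mu_i\int_a^\infty(e^z-1)^{-1}dz=\mu_i\ln\frac1{1-\gamma}$. □

## B KKT CONDITIONS AND PROOF OF LEMMA 1

**Relation to [1].** That paper encodes $h=\sigma(z)$ by the constraints $h\ge0$, $h\ge z$ and $h(h-z)=0$. Call their multipliers $a\ge0$, $b\ge0$ and $c\in\mathbb R$. If $g$ is the signal back-propagated to $h$, stationarity in $h$ reads $g=-a-b+c(2h-z)$. The signal passed on to $z$ is $ch-b$.

By complementary slackness, this signal is $g$ when $z>0$ and $0$ when $z<0$. When $z=0$ it is $-b$, which lies between $g=-a-b$ and $0$. This gives equation 2. Conversely, for $z\ne0$ one can take $a=b=0$ and $c=g/|z|$.

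**Flow.** Rescaling a node multiplies its incoming weights by $e^\alpha$ and its outgoing weights by $e^{-\alpha}$, and leaves $f_\theta$ unchanged. Each $g_i$ is orthogonal to the derivative of this rescaling at $\alpha=0$, because $\sigma(z)$ equals $z$ times the chosen slope. At a KKT point, $\theta$ is therefore orthogonal to it as well. The same holds at a local minimizer, since only the penalty varies under rescaling. This orthogonality says that the incoming and outgoing squared norms agree at each node. So $w$ carries a flow of value $\varphi=\|U\|_F^2=\|v\|^2$.

In both cases $\lambda v=\sum_i\beta_iy_ih_{\mathsf t}(x_i)$, with $\beta_i$ as in equation 2. For a local minimizer this follows from convexity of $\mathcal L$ in $v$. Hence

$$\lambda\varphi=\sum_i\beta_iy_if_\theta(x_i)\le\min\Big\{1,\ \sup_{\|x\|\le1}|f_\theta(x)|\Big\}.\tag{4}$$

**Path norm.** Let $a_{\mathsf s}$ be the vector of row norms of $U$, and let $a_q=\sum_{p\to q}|U_{pq}|a_p$, with absolute values taken entrywise. By induction, the entries of $a_q$ are Lipschitz constants for the entries of $h_q$, and $\|a_q\|\le\sqrt\varphi\,\Gamma_{\mathsf sq}(w)$. Since $\Phi=\langle|v|,a_{\mathsf t}\rangle$ and $f_\theta(0)=0$, the stated inequalities follow.

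If $\theta\neq0$, then $\varphi>0$, because a flow of value zero on a DAG vanishes. Equation 4 now gives $\lambda\le\Gamma(w)$. □

## C PROOFS OF THEOREM 2 AND LEMMA 2

We use a standard fact. Suppose that $Y$ is strictly upper triangular and $z^\top Yz\le\|z\|^2$ for all $z$. Then $R=(I-Y)^{-1}$ satisfies

$$R_{ij}\le2\qquad(i<j).\tag{5}$$

Indeed, with $z=Ra$ we have $a^\top Ra=z^\top(I-Y)z\ge0$. The choice $a=e_i-e_j$ gives $2-R_{ij}\ge0$.

**Part (a).** Let $W_{ij}^2$ be the total flow on edges from level $i$ to level $j$. Fix $p$, and let $\mathbf g_j$ be the vector of gains from $p$ to the nodes of level $j$, with $\Gamma_{pp}=1$. For $j>\mathrm{lev}(p)$,

$$\|\mathbf g_j\|\le\sum_{i<j}W_{ij}\|\mathbf g_i\|.\tag{6}$$

It therefore suffices to bound the gains of $W$ on the complete DAG on $\{0,\dots,T_G\}$. By conservation, every cut between consecutive levels carries the whole flow:

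$$\sum_{i<k\le j}W_{ij}^2\le1/\lambda\qquad(k=1,\dots,T_G).$$

Let $z$ have nonzero entries, put $\mu_i=z_i^2$, and define $c_i$ as in Theorem 1. Multiply the $k$-th cut inequality by $c_k-c_{k-1}$ and sum over $k$. This gives

$$\sum_{i<j}W_{ij}^2(c_j-c_i)\le\|z\|^2/\lambda.\tag{7}$$

Set $Y_{ij}=W_{ij}\rho^{-(j-i)}$. By Cauchy–Schwarz, equation 7, and Theorem 1 with $\gamma=\rho^{-2}=1-e^{-\lambda}$,

$$(z^\top Yz)^2\le\frac{\|z\|^2}\lambda\sum_{i<j}\gamma^{j-i}\frac{\mu_i\mu_j}{c_j-c_i}\le\|z\|^4 .$$

By continuity this holds for all $z$. Since $R_{ij}=\rho^{-(j-i)}\Gamma_{ij}(W)$, equation 5 proves (a).

**Part (b).** Number the nodes in topological order without merging them, and write $\Delta=\Delta_G$. Equation 7 then holds for $w$. By the same argument with $Y=w$, it suffices to prove

$$\sum_{i\to j}\frac{\mu_i\mu_j}{c_j-c_i}\le\big(1+\ln(4\Delta)\big)\sum_i\mu_i .$$

An edge with $c_j-c_i\ge\Delta\mu_i$ contributes at most $\mu_j/\Delta$. These edges contribute at most $\sum_j\mu_j$ in total.

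For any other edge, the $j$-th interval $I_j$ lies in $[c_i+\mu_i/2,\ c_i+2\Delta\mu_i]$, because $\mu_j/2\le c_j-c_i$. By convexity,

$$\frac{\mu_j}{c_j-c_i}\le\int_{I_j}\frac{dx}{x-c_i}.$$

The intervals have disjoint interiors, so such edges leaving $i$ contribute at most $\mu_i\ln(4\Delta)$ in total.

**Part (c).** Let $\gamma=\rho^{-2}$. The numbers $p_k=\gamma^k/(\lambda k)$, $k\ge1$, form a probability distribution. On the integers, give each edge $(j,j+k)$ the weight $a_k=\rho^kp_k$. The squared weights are conserved at every integer, and each cut carries $\sum_kka_k^2=1/\lambda$.

Identify all integers $\le1$ with $1$ and all integers $\ge m$ with $m$. Delete loops and add the flows of parallel edges. The result is a flow of value $1/\lambda$ on the complete DAG, with $w_{jk}\ge a_{k-j}$.

Hence $\Gamma_{jk}\ge\rho^{k-j}r_{k-j}$, where $r_l$ is the probability that a walk from $0$ with step distribution $p$ visits $l$. Since $p_{k+1}\le\gamma p_k$, we have $\sum_{i\ge k}p_i\le e^\lambda p_k$. Decomposing by the last point visited before $l\ge1$ gives

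$$1=\sum_{j<l}r_j\sum_{i\ge l-j}p_i\le e^\lambda\sum_{j<l}r_jp_{l-j}=e^\lambda r_l .\qquad\square$$

**Lemma 2 and Table 1.** On a layered graph, equation 6 gives $\Gamma\le\lambda^{-T_G/2}$. A nonzero KKT point has $\Gamma\ge\lambda$, which forces $\lambda\le1$.

On any graph, put $b_j=\sum_iW_{ij}^2$. Equation 6 gives $\|\mathbf g_j\|^2\le b_j\sum_{i<j}\|\mathbf g_i\|^2$, so

$$\Gamma^2\le\prod_j(1+b_j)\le\exp\Big(\sum_ew_e^2\Big).$$

With $b_j\le1/\lambda$, this yields the second and third rows of Table 1. A global minimizer has $\|\theta\|^2\le2/\lambda$, because $\mathcal L(0)=1$. For $\lambda\ge2$ it follows that $\Gamma\le\sqrt e<\lambda$, and so $\theta=0$. □

## D THE NETWORK FOR THEOREM 4

Let $C_1\ge3$ be a large absolute constant, to be fixed in Appendix E. Set

$$m=\lceil C_1\ln T/\ln\rho\rceil,\qquad N=290(m+1),\qquad m_*=T-N-5 .$$

We have $e^{-\lambda}/2\le\ln\rho\le\ln T$, so $3\le m\le2C_1e^{-C}T+1$. Taking $C$ large in terms of $C_1$ ensures

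$$\rho^m\ge T^{C_1},\qquad m_*\ge2N,\qquad\rho^{m_*}\ge T^{-C/2}\rho^T.\tag{8}$$

**Convention.** We write $X\lesssim Y$ if $X\le T^cY$ for an absolute constant $c$ that does not depend on $C_1$ or $C$.

**Graph.** The input and the source have dimension $N$. Every other node is a single neuron.

The *first stage* has $N$ neurons, each with an edge from the source:

- There are 29 complete DAGs $B_1,\dots,B_{29}$, called *blocks*, of $m$ neurons each. For $b\le28$, a *link* joins the last neuron of $B_b$ to the first neuron of $B_{b+1}$.
- There are $261(m+1)$ *spare* neurons.
- There are 29 *ports* $o_1,\dots,o_{29}$. Let $\mathcal M_b$ consist of $B_b$, all these spares, and the first neuron of $B_{b+1}$ if $b\le28$. Each neuron of $\mathcal M_b$ has an edge to $o_b$.

The *second stage* has $K=m_*+4$ neurons, numbered $1,\dots,K$, each with an edge from every port:

- There is a complete block $B_*$ of $m_*$ neurons.
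- There are two *triggers* $i_+,i_-$, each with an edge to the first neuron of $B_*$.
- There is one spare neuron.
- The remaining neuron is the sink $\mathsf t$. The other second-stage neurons form the set $\mathcal M_*$, and each has an edge to $\mathsf t$.

There are $T$ nodes in total.

**Flow.** Let $A\in\mathbb R^{K\times29}$ be the matrix of weights from the ports to the second stage. Its first 28 columns are prescribed to be

$$T^{-2}\Big(\pm(e_{i_+}-e_{i_-})\pm T^{-5}\big((k/K)^a\big)_{k=1}^K\Big),\qquad a=0,\dots,6,\tag{9}$$

with all four choices of signs. Put $\lambda_0=\lambda/(1-2/T)$, and add the following three flows.

1. Send $1/\lambda_0$ from the source through $B_1,\dots,B_{29},o_{29},B_*$ to the sink. Inside each block, use Theorem 2(c) with parameter $\lambda_0$.
2. For each edge not incident to $o_1,\dots,o_{28}$, send $T^{-4}$ along a source-to-sink path through that edge and $o_{29}$.
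3. For $b\le28$, give the edges leaving $o_b$ the squares of their prescribed weights, and pass this flow directly on to the sink. Split the required inflow equally among the edges entering $o_b$, and feed each share directly from the source.

The last two flows have total value at most $T^{-2}$. The value $\varphi$ of the sum therefore satisfies

$$\lambda\varphi\le1-1/T.\tag{10}$$

**Weights.** An edge between single neurons gets the square root of its flow as its absolute weight. The sign is negative on links, is given by equation 9 on edges leaving $o_1,\dots,o_{28}$, and is positive elsewhere. From now on $w_e$ denotes this signed weight. Set $v=\sqrt\varphi$.

Let $u_k^2$ be the flow from the source to the first-stage neuron $k$. Put $D=\mathrm{diag}(u_k)$, and let $Q=I-\frac2N\mathbf1\mathbf1^\top$, which is symmetric and orthogonal. The input matrix is $U=QD$. The edge from the source to $k$ carries the $k$-th row of $V=DQ$, which has norm $u_k$. This defines $\theta$.

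All $|w_e|$, all $u_k$, and $v$ are both $\gtrsim1$ and $\lesssim1$. Concavity of $1-e^{-x}$ gives $\rho(\lambda_0)^2\ge(1-2/T)\rho^2$, and we have $e^{-\lambda_0}\ge T^{-2}$. So inside every block,

$$\Gamma_{jk}\gtrsim\rho^{k-j}.\tag{11}$$

The *drive* of a neuron is the input it receives from outside its own stage. When all source pre-activations are positive, the first-stage drives are $Ex$, where $E=VU=D^2$. The second-stage drives are $A\pi$, where $\pi\in\mathbb R^{29}$ is the vector of port activations.

**Lemma 3.** *There are $\delta\gtrsim1$ and $H\gtrsim\rho^m$ with the following properties.*

1. *Prescribe drives in $[-\delta,\delta]$ at all non-spare first-stage neurons and at up to two spares. Some $x$ with $\|x\|\le\frac12$ produces these drives, gives the other first-stage spares drive at most $-\delta$, and makes all source pre-activations $\gtrsim1$.*
2. *Every $\pi\in(0,H]^{29}$ is produced by such an $x$, with no zero pre-activation in the first stage.*
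3. *At $\pi=e_b$, no second-stage pre-activation vanishes, and the network output $\kappa_b$ satisfies $\kappa_b\gtrsim\rho^{m_*}$.*

*Proof.* (1) Let $L=\min_ku_k/(2\sqrt N)$ and $\delta=L\min_ku_k$. Put $\zeta_k=d_k/u_k$ where a drive $d_k$ is prescribed, and $\zeta_k=-L$ elsewhere. Then $|\zeta_k|\le L$, so $x=D^{-1}\zeta$ has norm at most $\frac12$. At most $N/10+2\le N/8$ drives are prescribed, so the mean of $\zeta$ is at most $-3L/4$. Hence every entry of $Ux=Q\zeta$ is at least $L/2$, and the drives are $D\zeta$.

(2) Give drive $-\delta$ to the first neuron of each block, drive $d_b\in(0,\delta]$ to the second neuron of $B_b$, and drive $0$ to the other non-spare neurons. Because the links are negative, the first neuron of each block is strictly inactive. All other non-spare neurons are strictly active. Thus $\pi_b$ is a fixed multiple of $d_b$, and the multiple is $\gtrsim\rho^m$ by equation 11 and $\rho\le T$.

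(3) For $b=29$, all drives and all second-stage weights are positive, and equation 11 applies.

For $b\le28$, the two triggers and the spare have nonzero pre-activations, and one trigger has activation at least $T^{-2}/2$. All drives other than those of the triggers are at least $-T^{-7}$. So the first neuron of $B_*$ has activation $h\ge T^{-4}/4$. It contributes at least $T^{-6}/4$ directly to each later neuron of $B_*$ and to the sink, and the drive cancels at most half of this contribution. By induction, each of these neurons has pre-activation at least $h/2$ times its gain from the first neuron. Equation 11 finishes the proof. □

## E RIGIDITY OF THE NETWORK

Call $x$ *admissible* if $\|x\|\le1$, all source pre-activations are positive, no other pre-activation vanishes, and $f_\theta(x)=1$. A dot denotes the derivative at $\theta$ in a parameter direction $\xi$. Define

$$[\xi]=\sup_{x\text{ admissible}}|\dot f(x)| .$$

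For $X\in\mathbb R^{N\times N}$ and numbers $\alpha_k$ indexed by the single neurons, define $\theta(X,\alpha)$ by

$$U\mapsto e^XU,\qquad V\mapsto\mathrm{diag}(e^{\alpha_k})\,Ve^{-X},\qquad w_{jk}\mapsto e^{\alpha_k-\alpha_j}w_{jk},\qquad v\mapsto e^{-\alpha_{\mathsf t}}v .$$

The output at a fixed admissible input is unchanged for small $(X,\alpha)$. Let $Z$ be the image of the differential of this map at $0$. Its elements with $X=0$ are called *rescaling directions*. Subtracting one from $\xi$ does not change $[\xi]$. By flow conservation, it does not change $\langle\theta,\xi\rangle$ either.

**Lemma 4.** *If $C_1$ is large enough, then $\lambda|\langle\theta,\xi\rangle|\le(1-\frac1{2T})[\xi]$ for every $\xi$. If $[\xi]=0$, then $\xi\in Z$.*

We first treat a single *module* $(\mathcal M,o)$, meaning one of the pairs $(\mathcal M_b,o_b)$ or $(\mathcal M_*,\mathsf t)$. Let $R_j$ be the row giving the drive of neuron $j$. It is a row of $E$ in the first stage and of $A$ in the second.

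Any three or fewer of these rows form a matrix with a right inverse of norm $\lesssim1$. For $E=D^2$ this is clear. For $A$, adding two columns in equation 9 that differ only in the first sign gives $\pm2T^{-7}((k/K)^a)_k$, and Lagrange interpolation applies.

Let $J\subseteq\mathcal M$ with $|J|\le2$. Suppose that, apart from $o$, exactly the neurons of $J$ are active in this stage. Then the pre-activation of $o$ is a linear form $\ell_J$ in $x$ or in $\pi$:

$$\ell_\emptyset=R_o,\qquad\ell_{\{j\}}=R_o+w_{jo}R_j,\qquad\ell_{\{j,k\}}=R_o+w_{jo}R_j+w_{ko}R_k+w_{jk}w_{ko}R_j .$$

Here $j$ precedes $k$ in topological order, and the last term is absent if $(j,k)$ is not an edge. The right inverses show that $\|\ell_J\|\gtrsim1$.

**Lemma 5.** *Suppose that for each such $J$ there is a number $r_J$ with $\|\dot\ell_J-r_J\ell_J\|\le\varepsilon$. Then there are numbers $\alpha_j$, $j\in\mathcal M\cup\{o\}$, such that*

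$$\|\dot R_j-\alpha_jR_j\|\lesssim\varepsilon,\qquad|\dot w_{jk}-(\alpha_k-\alpha_j)w_{jk}|\lesssim\varepsilon$$

*for all neurons and edges within $\mathcal M\cup\{o\}$.*

*Proof.* Take $\alpha_o=r_\emptyset$ and $\alpha_j=\alpha_o-\dot w_{jo}/w_{jo}$, and subtract the corresponding rescaling direction. This subtracts $\alpha_o\ell_J$ from each $\dot\ell_J$. We may thus assume that $r_\emptyset=0$ and that $\dot w_{jo}=0$ for all $j$.

Write $\approx$ for equality up to an error $\lesssim\varepsilon$, and put $a_j=w_{jo}R_j$. The sets $\emptyset$ and $\{j\}$ give

$$\dot R_o\approx0,\qquad\dot a_j\approx r_j(R_o+a_j).$$

For non-adjacent $j,k$, the set $\{j,k\}$ then gives

$$r_j(R_o+a_j)+r_k(R_o+a_k)\approx r_{jk}(R_o+a_j+a_k).$$

The right inverse lets us compare coefficients. We obtain $r_j\approx r_{jk}\approx r_k$ and $r_j+r_k\approx r_{jk}$, so $r_j\approx0$. Every neuron of $\mathcal M$ has a non-neighbor in $\mathcal M$, because $\mathcal M$ contains a spare. Hence $\dot R_j\approx0$ for all $j$.

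For an edge $(j,k)$ inside $\mathcal M$, we now have $\dot w_{jk}w_{ko}R_j\approx r_{jk}\ell_{\{j,k\}}$. The coefficient of $R_o$ gives $r_{jk}\approx0$, and then $\dot w_{jk}\approx0$. □

We will verify the hypothesis of Lemma 5 with the following observation.

$(\ast)$ *Suppose that $|\langle\dot\ell_J,\cdot\rangle+\mathrm{const}|\le\varepsilon'$ on a disc of radius $r$ in a hyperplane $\{\ell_J=\mathrm{const}\}$. Then the component of $\dot\ell_J$ orthogonal to $\ell_J$ has norm at most $\varepsilon'/r$.*

To see this, compare antipodal points of the disc.

**Proof of Lemma 4.** Put $\eta=[\xi]$.

*Step 1: the first stage.* Fix $b$ and $J\subseteq\mathcal M_b$ with $|J|\le2$. Choose drives so that the neurons of $J$ have pre-activation $1$, the port $o_b$ has pre-activation $0$, and every other non-spare first-stage neuron has pre-activation $-1$. These drives are $\lesssim1$ in absolute value. Scale them by a factor $\gtrsim1$ into $[-\delta,\delta]$, and let $x_0$ be the input given by Lemma 3(1).

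Under this activation pattern, all source and first-stage pre-activations are linear forms of norm $\lesssim1$. Except at $o_b$, their values at $x_0$ are $\gtrsim1$ in absolute value. Their signs therefore persist on a ball of radius $\gtrsim1$ about $x_0$, which we take inside the unit ball.

We have $\langle\ell_J,x_0\rangle=0$ and $\kappa_b\gtrsim T^{C_1}$. For large $C_1$, the hyperplane $\{\ell_J=1/\kappa_b\}$ thus meets this ball in a disc of radius $\gtrsim1$. On the disc, $\pi=e_b/\kappa_b$. By Lemma 3(3), its points are admissible, and

$$\dot f(x)=\kappa_b\langle\dot\ell_J,x\rangle+\dot\kappa_b/\kappa_b .$$

By $(\ast)$, Lemma 5 applies with $\varepsilon\lesssim\eta\rho^{-m_*}$.

Each resulting $\alpha_j$ equals $\dot E_{jj}/u_j^2$ up to an error $\lesssim\varepsilon$, and this value does not depend on $b$. Subtract the rescaling direction with these values at all first-stage neurons. Every edge within the first stage lies in some module, so now

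$$\|\dot E\|\lesssim\eta\rho^{-m_*},\qquad|\dot w_e|\lesssim\eta\rho^{-m_*}\quad\text{within the first stage}.\tag{12}$$

Write $z_k$ for the pre-activation of $k$. At any admissible input, the chain rule gives

$$\dot\pi_b=\sum_k\frac{\partial\pi_b}{\partial z_k}\Big((\dot Ex)_k+\sum_{j\to k}\dot w_{jk}h_j\Big),$$

with both sums over first-stage neurons. These neurons have level at most $N$. Theorem 2(a), applied to the absolute weights, gives $|\partial\pi_b/\partial z_k|\le2\rho^N$ and $h_j\lesssim\rho^N$. Therefore

$$\|\dot\pi\|\lesssim\eta\rho^{2N-m_*}\le\eta.\tag{13}$$

*Step 2: the second stage.* Fix $J\subseteq\mathcal M_*$ with $|J|\le2$. We seek drives of the form $P(k)+A_{k,29}$, with $P$ a polynomial. The required pre-activations are $1$ on $J$, $0$ at the sink, and at most $-1$ elsewhere.

Let $P_0$, of degree at most two, interpolate the required values of $P$ on $J\cup\{\mathsf t\}$. As in the construction of neighborly polytopes [14], take

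$$P(k)=P_0(k)-L'\prod_{j\in J\cup\{\mathsf t\}}(k-j)^2 .$$

The product is at least $1$ at every other integer, so some $L'\lesssim1$ works. Thus $P$ has degree at most six and coefficients $\lesssim1$ in absolute value.

Pairing the columns in equation 9 writes $(P(k))_k$ as a nonnegative combination of them, with coefficients $\lesssim1$. The 28 columns sum to zero, so we may add $1$ to every coefficient. Together with $\pi_{29}=1$, this gives a port vector that produces the required drives and has all entries $\ge1$ and $\lesssim1$.

The signs at all neurons of $\mathcal M_*$ persist on a ball of radius $\gtrsim1$ about this vector. By homogeneity, we can dilate to a ball of radius $\gtrsim\rho^m$ inside $(0,H]^{29}$, centered on $\{\ell_J=0\}$. For large $C_1$, it meets $\{v\ell_J=1\}$ in a disc of radius $\gtrsim\rho^m$. By Lemma 3(2), every $\pi$ in this disc comes from an admissible input. At that input,

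$$\dot f=\dot v/v+v\langle\dot\ell_J,\pi\rangle+v\langle\ell_J,\dot\pi\rangle .$$

The last term is $\lesssim\eta$ in absolute value by equation 13. By $(\ast)$, Lemma 5 applies with $\varepsilon\lesssim\eta\rho^{-m}$.

Subtract the resulting rescaling direction at the second-stage neurons. This leaves equation 12 intact. We now have

$$\|\dot E\|\lesssim\eta\rho^{-m},\qquad|\dot w_e|\lesssim\eta\rho^{-m}\quad\text{for all edges between single neurons}.\tag{14}$$

*Step 3: the output weight.* Use Lemma 3(1) to choose $x_*$ with drive $\delta$ at $o_{29}$ and drive $-\delta$ at all other non-spare first-stage neurons. Then $\pi=\delta e_{29}$, and

$$f_\theta(x_*)=\delta\kappa_{29}\gtrsim\rho^{m_*}.\tag{15}$$

For large $C_1$ this exceeds $1$, so $x_*/f_\theta(x_*)$ is admissible. Hence $|\dot f(x_*)|/f_\theta(x_*)\le\eta$.

All paths from $o_{29}$ to the sink are active and have positive weights. So $\dot f(x_*)/f_\theta(x_*)$ equals $\dot v/v+(\dot Ex_*)_{o_{29}}/\delta$ plus a convex combination, over these paths, of the sums $\sum_e\dot w_e/w_e$. By equation 14,

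$$|\dot v/v|\le\eta(1+T^c\rho^{-m})$$

for an absolute constant $c$.

Since $U=V^\top$, we have $\langle U,\dot U\rangle+\langle V,\dot V\rangle=\mathrm{tr}\,\dot E$. Therefore

$$\lambda|\langle\theta,\xi\rangle|=\lambda\Big|\mathrm{tr}\,\dot E+\sum_ew_e\dot w_e+\varphi\,\frac{\dot v}v\Big|\le\big(\lambda\varphi+T^{c'}\rho^{-m}\big)\eta ,$$

where $c'$ does not depend on $C_1$. For large $C_1$, equations 8 and 10 give the first claim.

If $\eta=0$, then after the subtractions we have $\dot w=0$, $\dot v=0$ and $\dot VU+V\dot U=0$. With $X=\dot UU^{-1}$, this says $\dot U=XU$ and $\dot V=-VX$. Hence $\xi\in Z$. □

## F PROOF OF THEOREM 4

Equations 8 and 15 give the lower bound on $f_\theta$ when $C$ is large. It remains to construct the training set and to prove local minimality.

**Multipliers.** Let $\mathcal G$ be the set of gradients $\nabla_\theta f_\theta(x)$ at admissible inputs, and let $\mathcal C$ be the convex hull of $\mathcal G\cup-\mathcal G$. By Lemma 4 and the separation theorem, $\lambda\theta\in(1-\frac1{2T})\overline{\mathcal C}$. Zero lies in the relative interior of $\mathcal C$, so $\lambda\theta\in(1-\frac1{4T})\mathcal C$.

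The network has at most $T^2$ parameters. Carathéodory's theorem gives admissible points $x_p$ and numbers $\tau_p$ with

$$\lambda\theta=\sum_{p=1}^S\tau_p\nabla_\theta f_\theta(x_p),\qquad\sum_p|\tau_p|\le1-\frac1{4T}.\tag{16}$$

By adding points with $\tau_p=0$, we may assume that these gradients span the same space as $\mathcal G$, with $S\le3T^2$.

**Training set.** Let $n=24TS\le72T^3$. Include $x_p$ with label $-1$ exactly $n_p^-$ times and with label $+1$ exactly $n_p^+$ times, where

$$n_p^-=\lceil n\max(-\tau_p,0)\rceil+1,\qquad n_p^+=\lceil n\max(\tau_p,0)\rceil+3 .$$

This uses at most $n\sum_p|\tau_p|+6S\le n$ points. Increase $n_1^+$ to reach exactly $n$. Then

$$\frac{n_p^--n_p^+}n\le-\tau_p-\frac1n,\qquad\frac{n_p^-}n\ge-\tau_p+\frac1n.\tag{17}$$

Give each negative copy of $x_p$ the multiplier $1/n$. Divide $\tau_p+n_p^-/n$, which lies in $[0,n_p^+/n]$, equally among its positive copies. By equation 16, $\theta$ is a KKT point. No pre-activation vanishes, because all the inputs are admissible.

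**Local minimality.** The left-hand sides in equation 17 are the two one-sided slopes of the loss at $x_p$, viewed as a function of the output at the value $1$. So for $\theta'$ near $\theta$,

$$\mathcal L(\theta')-\mathcal L(\theta)\ge\Lambda(\theta')-\Lambda(\theta)+\frac1n\sum_p|f_{\theta'}(x_p)-1|,\tag{18}$$

where

$$\Lambda(\theta')=\frac\lambda2\|\theta'\|^2-\sum_p\tau_pf_{\theta'}(x_p).$$

The function $\Lambda$ is smooth near $\theta$, and $\nabla\Lambda(\theta)=0$ by equation 16.

First consider $\theta(X,\alpha)$ for small $(X,\alpha)$. The outputs at all $x_p$ remain $1$. Its two source matrices satisfy $\|U'\|_F^2+\|V'\|_F^2\ge2\,\mathrm{tr}(V'U')$. Hence

$$\|\theta(X,\alpha)\|^2\ge2\sum_ke^{\alpha_k}u_k^2+\sum_{j\to k}e^{2(\alpha_k-\alpha_j)}w_{jk}^2+e^{-2\alpha_{\mathsf t}}v^2\ge\|\theta\|^2 .$$

The last step uses $e^z\ge1+z$, and the terms linear in $\alpha$ cancel by flow conservation. Thus $\Lambda(\theta(X,\alpha))\ge\Lambda(\theta)$.

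By Lemma 4, $\mathcal G^\perp\subseteq Z$. The map

$$(X,\alpha,\nu)\mapsto\theta(X,\alpha)+\nu,\qquad\nu\in\mathrm{span}\,\mathcal G,$$

is therefore a submersion at $0$. Every $\theta'$ close to $\theta$ has this form with $(X,\alpha,\nu)$ small.

The gradients at the $x_p$ span $\mathrm{span}\,\mathcal G$ and vary continuously with the parameters near $\theta$. So there is $c_0>0$ such that, for all small $(X,\alpha,\nu)$,

$$\sum_p|f_{\theta'}(x_p)-1|\ge c_0\|\nu\| .$$

Since $\nabla\Lambda(\theta)=0$, shrinking the neighborhood also gives

$$\Lambda(\theta')\ge\Lambda(\theta(X,\alpha))-\frac{c_0}n\|\nu\| .$$

Substituting both bounds into equation 18 yields $\mathcal L(\theta')\ge\mathcal L(\theta)$. □
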